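\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{natbib}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lwce}{\mathrm{lwce}}
\newcommand{\gwce}{\mathrm{gwce}}
\newcommand{\eigmin}{\mathrm{eig}_{\min}}
\newcommand{\ran}{\operatorname{range}}

\title{A Short Proof of the Sextic Equation\\
for Chebyshev Centers in Optimal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the worst-case recovery of an element of a Hilbert space
that lies close to a known subspace and is observed, with errors,
through orthonormal functionals.
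In their work on tensor completion, Foucart and Shao showed that the locally optimal
estimate is a regularizer whose parameter is a root of an explicit sextic polynomial.
Their proof rests on an earlier spectral characterization of this parameter
and on a differential equation for an eigenvalue.
We give a self-contained proof that needs neither.
The sextic is a difference of two squares, and the vanishing of one factor
is exactly what makes an elementary inequality for two subspaces applicable.
The same inequality yields their theorem on global optimality in a few lines.
We also identify the degenerate cases in which the sextic theorem must be amended.
\end{abstract}

\noindent{\it Key words and phrases:}
Optimal recovery, Chebyshev center, regularization, angle between subspaces.

\section{Introduction}

In this article, we consider the recovery of an element $f$ of a real Hilbert space $F$,
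of any dimension, from two pieces of information.
The {\em a priori} information is that $f$ lies within distance $\eps>0$ of a subspace $V$.
The {\em a posteriori} information is a vector $y=\La f+e\in\bR^m$,
where $\|e\|\le\eta$ for some $\eta>0$
and where the bounded linear map $\La:F\to\bR^m$ satisfies $\La\La^*=\Id$.
With $P:=P_{V^\perp}$ denoting the orthogonal projector onto $V^\perp$,
the elements consistent with this information form the set
$$
\cK_y:=\{f\in F:\ \|Pf\|\le\eps,\ \|y-\La f\|\le\eta\}.
$$
The local worst-case error of an estimate $g\in F$ of $f$,
and the global worst-case error of a map $\Delta$ estimating $\Gamma f$,
where $\Gamma$ is a bounded linear map from $F$ into a Hilbert space, are
$$
\lwce_y(g):=\sup_{f\in\cK_y}\|f-g\|,
\qquad
\gwce(\Delta):=\sup_{y\in\bR^m,\ f\in\cK_y}\|\Gamma f-\Delta(y)\|.
$$
A minimizer of $\lwce_y$ is called locally optimal, or a Chebyshev center of $\cK_y$.
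Natural candidates are the regularizers
\begin{equation}
\label{Reg}
\Delta_\tau(y):=\underset{f\in F}{\operatorname{argmin}}\;
(1-\tau)\|Pf\|^2+\tau\|y-\La f\|^2,
\qquad \tau\in(0,1).
\end{equation}
Throughout, we write $W:=\ker(\La)$ and assume that
\begin{equation}
\label{Standing}
V\cap W=\{0\},\qquad V\ne\{0\},\qquad W\ne\{0\}.
\end{equation}
The first condition is needed for a nonempty $\cK_y$ to be bounded.
The other two exclude degenerate situations in which the theorem to be proved is false,
as we show after its proof.

The optimality of regularization goes back to \citet{MM} in the global setting
and to \citet{BE} in the local setting over the complex field.
\citet{FL} settled the real local problem for $\La\La^*=\Id$
by means of an implicit eigenvalue equation for $\tau$.
Motivated by tensor completion, \citet[Theorem~7]{FS} turned it into a polynomial equation of degree six.
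This is the theorem that we set out to reprove.
They also showed \citep[Theorem~6]{FS} that, for certain $\Gamma$,
every $\tau$ is globally optimal.

Our contribution is a direct proof of both theorems,
which uses only the Pythagorean theorem, the inequality $2ab\le a^2+b^2$,
and the intermediate value theorem.
No result from the works above is assumed.
The picture behind the proof is that $\cK_y$ is the intersection of two cylinders,
with axes $V$ and $\La^{-1}(\{y\})$,
and that only the angle and the distance between these axes matter.

The article is organized in two further sections.
Section~\ref{SecGeo} contains one lemma about the angle and one about the distance.
Section~\ref{SecOR} recalls how the two theorems were obtained originally,
presents the new proofs, and ends with their meaning for tensors.

\section{The Geometry of Two Subspaces}
\label{SecGeo}

In this section, we prepare the two ingredients of the proofs.
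Note that $\dim(V)\le m$ by \eqref{Standing}, so that $V+W$ is closed.
Note also that $\La^*\La=P_{W^\perp}$, so that $\|\La f\|=\|P_{W^\perp}f\|$.
Since $P=\Id-P_V$ and $P_{W^\perp}=\Id-P_W$ map $V+W$ into itself
and fix every vector orthogonal to it, we have
\begin{equation}
\label{Pyth}
\begin{aligned}
\|P(h+z)\|^2&=\|Ph\|^2+\|z\|^2,\\
\|\La(h+z)\|^2&=\|\La h\|^2+\|z\|^2,
\end{aligned}
\qquad\quad h\in V+W,\quad z\perp V+W.
\end{equation}

\subsection{The minimal angle}

The cosine of the minimal angle between $V$ and $W$ is
$$
\gamma:=\max\{\langle v,w\rangle:\ v\in V,\ w\in W,\ \|v\|=\|w\|=1\}.
$$
It is attained at some pair $(v_0,w_0)$ because $V$ is finite-dimensional,
and it lies in $[0,1)$ because $V\cap W=\{0\}$.
For $v\in V$ and $w\in W$, we have $\|P_Wv\|\le\gamma\|v\|$ and $\|P_Vw\|\le\gamma\|w\|$, i.e.,
\begin{equation}
\label{Sine}
(1-\gamma^2)\|v\|^2\le\|\La v\|^2
\qquad\mbox{and}\qquad
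(1-\gamma^2)\|w\|^2\le\|Pw\|^2,
\end{equation}
with equalities for $v=v_0$ and $w=w_0$.

\begin{lem}
\label{LemAngle}
Given $p,q>0$, let $\alpha:=1+\gamma q/p$ and $\beta:=1+\gamma p/q$. Then
\begin{equation}
\label{Angle}
(1-\gamma^2)\|h\|^2\le\alpha\|Ph\|^2+\beta\|\La h\|^2
\qquad\mbox{for all }h\in F,
\end{equation}
and equality holds for some $h_{p,q}\in V+W$ with $\|Ph_{p,q}\|=p$ and $\|\La h_{p,q}\|=q$.
\end{lem}

\begin{proof}
Write $h=v+w+z$ with $v\in V$, $w\in W$, and $z\perp V+W$.
From $2\langle v,w\rangle\le2\gamma\|v\|\|w\|\le\gamma(q/p)\|w\|^2+\gamma(p/q)\|v\|^2$, we obtain
$$
\|h\|^2\le\alpha\|w\|^2+\beta\|v\|^2+\|z\|^2.
$$
Multiplying by $1-\gamma^2$ and using \eqref{Sine} and $\alpha,\beta\ge1$ gives
$$
(1-\gamma^2)\|h\|^2\le\alpha\big(\|Pw\|^2+\|z\|^2\big)+\beta\big(\|\La v\|^2+\|z\|^2\big),
$$
which is \eqref{Angle} in view of \eqref{Pyth}.
The vector $h_{p,q}:=(q\,v_0+p\,w_0)/\sqrt{1-\gamma^2}$ has the two required norms
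and satisfies $(1-\gamma^2)\|h_{p,q}\|^2=p^2+q^2+2\gamma pq=\alpha p^2+\beta q^2$.
\end{proof}

For $p=q$, the lemma says that $\langle(P+\La^*\La)h,h\rangle\ge(1-\gamma)\|h\|^2$,
with equality at a nonzero vector. Hence
\begin{equation}
\label{Eig}
\eigmin(P+\La^*\La)=1-\gamma.
\end{equation}
This is the classical identity $\|P_V+P_W\|=1+\|P_VP_W\|$ of \citet{DT}.
Lemma~\ref{LemAngle} is a weighted form of it that could also be read off
the two-subspace theory of \citet{Halmos}, and we claim no novelty for the inequality itself.

\subsection{The common perpendicular}

Fix $y\in\bR^m$. Let $f_0$ minimize $\|y-\La f\|$ over $f\in V$, let $\delta$ be the minimal value, and set
$$
u:=\La^*(y-\La f_0),\qquad f_\tau:=f_0+\tau u,\quad\tau\in[0,1].
$$
The vector $u$ has norm $\delta$.
It is orthogonal to $V$ by the normal equations for $f_0$,
and to $W$ because it belongs to $\ran(\La^*)$.
Thus $Pf_\tau=\tau u$ and $y-\La f_\tau=(1-\tau)\La u$, so that any $f=f_\tau+h$ satisfies
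\begin{equation}
\label{Expand}
\begin{aligned}
\|Pf\|^2&=\tau^2\delta^2+2\tau\langle u,h\rangle+\|Ph\|^2,\\
\|y-\La f\|^2&=(1-\tau)^2\delta^2-2(1-\tau)\langle u,h\rangle+\|\La h\|^2.
\end{aligned}
\end{equation}
The inner products cancel when these identities are added with weights $1-\tau$ and $\tau$.
As $V\cap W=\{0\}$, this shows that $\Delta_\tau(y)=f_\tau$ for $\tau\in(0,1)$.
Taking $\tau=1$ and $h\in W$ shows that $\delta$ also equals $\min\{\|Pf\|:\La f=y\}$.
The room left by $f_\tau$ in the two constraints is measured by
$$
A=A(\tau):=\eps^2-\tau^2\delta^2
\qquad\mbox{and}\qquad
B=B(\tau):=\eta^2-(1-\tau)^2\delta^2.
$$

\begin{lem}
\label{LemPerp}
Let $\tau\in(0,1)$.
\begin{enumerate}
\item[(i)] If $f_\tau+h\in\cK_y$, then $(1-\tau)\|Ph\|^2+\tau\|\La h\|^2\le(1-\tau)A+\tau B$.
\item[(ii)] If $h\in V+W$ satisfies $\|Ph\|^2\le A$ and $\|\La h\|^2\le B$, then
$\lwce_y(g)^2\ge\|h\|^2+\|g-f_\tau\|^2$ for all $g\in F$.
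\end{enumerate}
\end{lem}

\begin{proof}
Item (i) follows from the weighted sum just mentioned.
In item (ii), we have $\langle u,h\rangle=0$, so both $f_\tau\pm h$ belong to $\cK_y$ by \eqref{Expand},
and the average of the two numbers $\|f_\tau\pm h-g\|^2$ is $\|h\|^2+\|g-f_\tau\|^2$.
\end{proof}

At $\tau_*:=\eps/(\eps+\eta)$, both $A$ and $B$ have the sign of $\eps+\eta-\delta$.
By (i), a nonempty $\cK_y$ therefore forces $\delta\le\eps+\eta$,
and it reduces to $\{f_{\tau_*}\}$ when $\delta=\eps+\eta$.

The ideas of this subsection are known.
The double orthogonality of $u$ appears in \citep[Remark~2.6]{Binev},
the affine dependence of the regularizer on $\tau$ in \citep[Proposition~3]{FL},
and the two mechanisms of Lemma~\ref{LemPerp},
adding the constraints and testing on two antipodal points, in \citep[Lemmas~5 and~6]{FL}.

\section{Optimal Recovery from Inaccurate Observations}
\label{SecOR}

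In this section, we review the existing arguments and then replace them.

\subsection{Summary of known proofs}

\paragraph{Local setting.}
By analyzing an eigenvector for $e(\tau):=\eigmin((1-\tau)P+\tau\La^*\La)$,
\citet[Theorem~8]{FL} proved, in finite dimensions,
that the optimal parameter is characterized by an equation $e(\tau)=r(\tau)$
with an explicit rational function $r$.
In their appendix, they derived a nonlinear differential equation for $e$.
Taking these two results as inputs, \citet{FS} found the first integral
$e(1-e)=c\,\tau(1-\tau)$ and substituted $r$ for $e$ to reach the sextic.
They then had to rule out the spurious branch $e=1-r$.
The semidefinite description of the center in \citep{FLS} offers no shortcut,
since its exactness is itself deduced from \citep[Theorem~8]{FL}.
The functions $e$ and $r$ play no role below.

\paragraph{Global setting.}
The proof of \citep[Theorem~6]{FS} expresses the error of a regularization map
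and the minimal error as the values of two programs,
which relies on the exactness of Polyak's S-procedure.
It then compares their constraints by splitting $F$ along $V+W$.
We borrow this splitting, but dispense with the programs.

\subsection{Two short proofs}

We start with the main result, which is \citep[Theorem~7]{FS}.
The exception at the end of the statement is absent from the original, but it cannot be avoided.

\begin{thm}
\label{ThmLocal}
Let $y\in\bR^m$ be such that $\cK_y\ne\emptyset$,
and let $c:=\lambda(2-\lambda)$ with $\lambda:=\eigmin(P+\La^*\La)$.
The equation
\begin{multline}
\label{Sextic}
c\,\big((1-\tau)\eps^2-\tau\eta^2+(1-\tau)\tau(1-2\tau)\delta^2\big)^2\\
-\big(\eps^2-\eta^2+(1-2\tau)\delta^2\big)\big((1-\tau)^2\eps^2-\tau^2\eta^2\big)=0
\end{multline}
has exactly one solution $\tau^\sharp$ in the closed interval $I$ with endpoints $1/2$ and $\eps/(\eps+\eta)$,
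and $\Delta_{\tau^\sharp}(y)$ is the unique minimizer of $\lwce_y$.
The only exception occurs when $c=1$ and $\delta>2\min\{\eps,\eta\}$:
there are then two solutions in $I$, and $\tau^\sharp$ must be the one different from $1/2$.
\end{thm}

\begin{proof}
By \eqref{Eig}, we have $c=1-\gamma^2$.
The three large parentheses in \eqref{Sextic} are, in order,
$$
D:=(1-\tau)A-\tau B,\qquad A-B,\qquad(1-\tau)^2A-\tau^2B.
$$
The product of the last two is $D^2-(2\tau-1)^2AB$, so the left-hand side of \eqref{Sextic} is
\begin{equation}
\label{Squares}
S(\tau)=(2\tau-1)^2AB-\gamma^2D^2.
\end{equation}
Since $S(1/2)\le0$ by \eqref{Squares} and $S(\tau_*)\ge0$ by \eqref{Sextic}, there is a root in $I$.
We suppose that $\gamma>0$ until the last paragraph.

\smallskip\noindent
{\em Taking the square root.}
This step is unaffected by the exchange $(\eps,\eta,\tau)\leftrightarrow(\eta,\eps,1-\tau)$,
which swaps $A$ and $B$, so we may assume in it that $\eps\ge\eta$.
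On $I=[1/2,\tau_*]$, the bound $\delta\le\eps+\eta$ gives
$$
A\ge0,\qquad\mbox{hence}\qquad
\tau D\ge(1-\tau)^2A-\tau^2B=(1-\tau)^2\eps^2-\tau^2\eta^2\ge0,
$$
and both $A$ and $D$ are positive for $\tau<\tau_*$.
By \eqref{Squares}, any root in $[1/2,\tau_*)$ thus has $B>0$.
If $\delta=\eps+\eta$, then $B\le0$ on $I$, so $\tau_*$ is the only root,
and we are done because $\cK_y=\{f_{\tau_*}\}$.
If $\delta<\eps+\eta$, then $A$ and $B$ are positive at $\tau_*$ too.
At every root in $I$, the numbers $p:=\sqrt A$ and $q:=\sqrt B$ are therefore positive and satisfy
$(2\tau-1)pq=\gamma\,((1-\tau)p^2-\tau q^2)$, that is,
\begin{equation}
\label{Balance}
\tau\Big(1+\gamma\,\frac qp\Big)=(1-\tau)\Big(1+\gamma\,\frac pq\Big).
\end{equation}
As $q/p$ is nondecreasing in $\tau$, the left-hand side strictly increases and the right-hand side decreases.
Hence the root is unique.

\smallskip\noindent
{\em Identifying the center.}
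Let $\tau$ be this root.
Equation \eqref{Balance} says that the pair $(\alpha,\beta)$ of Lemma~\ref{LemAngle}
is a positive multiple of the pair $(1-\tau,\tau)$ of Lemma~\ref{LemPerp}(i).
The two lemmas can therefore be chained: whenever $f_\tau+h\in\cK_y$,
$$
c\,\|h\|^2\le\alpha\|Ph\|^2+\beta\|\La h\|^2\le\alpha p^2+\beta q^2=c\,\|h_{p,q}\|^2.
$$
Thus $\lwce_y(f_\tau)\le\|h_{p,q}\|$,
while Lemma~\ref{LemPerp}(ii) gives $\lwce_y(g)^2\ge\|h_{p,q}\|^2+\|g-f_\tau\|^2$ for all $g\in F$.
So $f_\tau=\Delta_\tau(y)$ is the unique minimizer of $\lwce_y$.

\smallskip\noindent
{\em The orthogonal case.}
Let $\gamma=0$, i.e., $c=1$, and let $\eps\ge\eta$, the other case being symmetric.
By \eqref{Squares}, the roots in $I$ are $1/2$ and, if $\delta>2\eta$, also $1-\eta/\delta$.
At the largest root, we have $A,B\ge0$ and $\tau B=(1-\tau)B$.
Since $\tau\ge1-\tau$, Lemmas~\ref{LemAngle} and~\ref{LemPerp}(i) give
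$\|h\|^2\le\|Ph\|^2+\|\La h\|^2\le A+B$ whenever $f_\tau+h\in\cK_y$.
We conclude as before by applying Lemma~\ref{LemPerp}(ii) to $\sqrt B\,v_0+\sqrt A\,w_0$,
whose squared norm is $A+B$.
\end{proof}

In all cases, the proof also delivers the Chebyshev radius:
\begin{equation}
\label{Radius}
\min_{g\in F}\lwce_y(g)^2=\frac{p^2+q^2+2\gamma pq}{1-\gamma^2},
\qquad p=\sqrt{A(\tau^\sharp)},\quad q=\sqrt{B(\tau^\sharp)}.
\end{equation}

\begin{rk}
The provisos added to the statement of \citep[Theorem~7]{FS} are all necessary.
For the exception, take $F=\bR^3$, $V=\operatorname{span}\{(1,0,0)\}$, $\La x=(x_1,x_2)$,
$y=(0,3)$, $\eps=4$, and $\eta=1$.
Then $c=1$, $\delta=3$, and both $1/2$ and $2/3$ solve \eqref{Sextic} in $I=[1/2,4/5]$.
For the last two conditions in \eqref{Standing}, take $F=\bR^2$ and $\eps=\eta=2$, so that $I=\{1/2\}$.
If $V=\{0\}$, $\La x=x_1$, and $y=1$, then $\cK_y$ lies in the disk of radius $2$ about $(0,0)$
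and contains $(0,\pm2)$, so its center is $(0,0)$.
If $V=\operatorname{span}\{(0,1)\}$, $\La=\Id$, and $y=(1,0)$, its center is likewise $(1,0)$.
Yet $\Delta_{1/2}(y)=(1/2,0)$ in both examples.
\end{rk}

We now turn to the global setting and to \citep[Theorem~6]{FS}.
The regularization maps are indexed there by another parameter $\sigma\in(0,1)$,
which corresponds bijectively to $\tau=\sigma\eps^2/((1-\sigma)\eta^2+\sigma\eps^2)$.

\begin{thm}
\label{ThmGlobal}
Suppose that $\ran(\Gamma^*)\subseteq V+W$, as is the case when $\ran(\Gamma^*)\subseteq\ker(\La)$,
or that $\Gamma=\Id$.
Then $\Gamma\circ\Delta_\tau$ minimizes $\gwce$ for every $\tau\in(0,1)$.
For $\Gamma=\Id$, the minimal error is given by
\begin{equation}
\label{Global}
\min_\Delta\gwce(\Delta)^2=\frac{\eps^2+\eta^2+2\gamma\eps\eta}{1-\gamma^2}.
\end{equation}
\end{thm}

\begin{proof}
Since $\cK_0$ is symmetric about the origin, every map $\Delta$ satisfies
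$\gwce(\Delta)\ge\rho:=\sup\{\|\Gamma h\|:h\in\cK_0\}$.
Given $y\in\bR^m$ and $f\in\cK_y$, we must show that $\|\Gamma(f-f_\tau)\|\le\rho$.
Write $f-f_\tau=h+z$ with $h\in V+W$ and $z\perp V+W$.
By \eqref{Pyth}, the two constraints on $f$ read
\begin{equation}
\label{Split}
\|Ph\|^2+\|z+\tau u\|^2\le\eps^2,
\qquad
\|\La h\|^2+\|z-(1-\tau)u\|^2\le\eta^2.
\end{equation}
In particular $h\in\cK_0$, which settles the case $\ran(\Gamma^*)\subseteq V+W$, since then $\Gamma z=0$.

For $\Gamma=\Id$, we use Lemma~\ref{LemAngle} with $(p,q)=(\eps,\eta)$.
As $z$ lies on the segment joining $z+\tau u$ to $z-(1-\tau)u$, and as $\alpha,\beta\ge1$, we have
$$
(1-\gamma^2)\|z\|^2\le\alpha\|z+\tau u\|^2+\beta\|z-(1-\tau)u\|^2.
$$
Adding \eqref{Angle} and using \eqref{Split} yields
$(1-\gamma^2)\|f-f_\tau\|^2\le\alpha\eps^2+\beta\eta^2=(1-\gamma^2)\|h_{\eps,\eta}\|^2$.
Because $h_{\eps,\eta}\in\cK_0$, we obtain $\gwce(\Delta_\tau)\le\|h_{\eps,\eta}\|\le\rho$,
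which proves both optimality and \eqref{Global}.
\end{proof}

\subsection{Tensor computations}

In the completion problem of \citep{FS}, the space $F$ consists of tensors with $N$ entries,
the map $\La$ reads $m<N$ of them, and $V$ is the space of tensors
with no ANOVA terms of order above $s$.
The all-one tensor belongs to $V$, and projecting it onto $W$ shows that $\gamma^2\ge1-m/N>0$.
Hence, as soon as $V\cap W=\{0\}$, assumption \eqref{Standing} holds
and the exception in Theorem~\ref{ThmLocal} never occurs.

Moreover, \eqref{Sine} and its case of equality show that
$$
c=\min\{\|\La v\|^2:\ v\in V,\ \|v\|=1\}=\eigmin(C^\top C),
$$
where the columns of $C$ are the images under $\La$ of an orthonormal basis of $V$.
In other words, $c$ is the square of the inf-sup constant that governs recovery from accurate data,
see \citep[Remark~2.13]{Binev}.
The matrix $C^\top C$ has size $\dim(V)$ rather than $N$,
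and it is the matrix of the normal equations for $f_0$.
One least-squares problem on $V$ and the smallest eigenvalue of its normal matrix
thus supply all the inputs to \eqref{Sextic}, \eqref{Radius}, and \eqref{Global}.

\begin{thebibliography}{9}

\bibitem[Beck and Eldar(2007)]{BE}
A.~Beck and Y.~C. Eldar.
Regularization in regression with bounded noise: A Chebyshev center approach.
{\em SIAM Journal on Matrix Analysis and Applications}, 29(2):606--625, 2007.

\bibitem[Binev et~al.(2017)]{Binev}
P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Data assimilation in reduced modeling.
{\em SIAM/ASA Journal on Uncertainty Quantification}, 5(1):1--29, 2017.
Numbering as in arXiv:1506.04770.

\bibitem[Duncan and Taylor(1976)]{DT}
J.~Duncan and P.~J. Taylor.
Norm inequalities for $C^*$-algebras.
{\em Proceedings of the Royal Society of Edinburgh, Section A}, 75:119--129, 1976.

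\bibitem[Foucart and Liao(2023)]{FL}
S.~Foucart and C.~Liao.
Optimal recovery from inaccurate data in Hilbert spaces: regularize, but what of the parameter?
{\em Constructive Approximation}, 57(2):489--520, 2023.
Numbering as in arXiv:2111.02601.

\bibitem[Foucart and Liao(2024)]{FLS}
S.~Foucart and C.~Liao.
S-procedure relaxation: A case of exactness involving Chebyshev centers.
In {\em Explorations in the Mathematics of Data Science}, pages 1--18. Springer, 2024.

\bibitem[Foucart and Shao(2026)]{FS}
S.~Foucart and J.~Shao.
Worst-case completion of tensors with approximately few ANOVA terms.
arXiv:2609.38749, 2026.

\bibitem[Halmos(1969)]{Halmos}
P.~R. Halmos.
Two subspaces.
{\em Transactions of the American Mathematical Society}, 144:381--389, 1969.

\bibitem[Melkman and Micchelli(1979)]{MM}
A.~A. Melkman and C.~A. Micchelli.
Optimal estimation of linear operators in Hilbert spaces from inaccurate data.
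{\em SIAM Journal on Numerical Analysis}, 16(1):87--105, 1979.

\end{thebibliography}

\end{document}
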